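# Using One Semidefinite Program to Enforce All Inequalities Whose Minimal Covers Are Edges of a Conflict Hypergraph

Claude

*Autonomous unpublished manuscript*

**Abstract**—A conflict hypergraph of a binary integer program with $n$ variables is given as an explicit list of $N$ edges of arbitrary sizes. A semidefinite relaxation of order $O(n^2N^4)$ is constructed that satisfies every linear inequality whose minimal covers all appear in the list, and that lies inside the knapsack polytope of each one. The class contains all clique, hyperclique and hyperstar inequalities of the list. A point violating a member of the class can be cut off in polynomial time, although the cut need not belong to the class. When such inequalities describe the integer hull, linear optimization is polynomial in the sizes of the list and the objective, which extends the theorem of Grötschel, Lovász and Schrijver on perfect graphs. The requirement that the covers be listed is essential. For some lists with edges of at most six vertices, enforcing all hyperstars with two blades per edge, whose edges merely contain listed edges, requires semidefinite order $2^{n^{\Omega(1)}}$.

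**Keywords**—Conflict hypergraphs, Hyperstars, Minimal covers, Separation, Semidefinite extended formulations

## 1. INTRODUCTION

Consider maximizing a linear function over $P=\{x\in\{0,1\}^n: Ax\le b\}$, with no restriction on the signs in $A$. A *conflict* is a partial assignment that no point of $P$ extends. A list of conflicts forms a *conflict hypergraph*.

Every inequality valid for $P$ produces conflicts, namely its minimal covers. These determine its binary solutions (Balas and Jeroslow (1972)), but their linear relaxation can be much weaker than the inequality. Cutting planes from conflict hypergraphs reverse this passage: a group of edges is recognized as the set of minimal covers of one strong inequality. Cliques (Padberg (1973), Atamtürk et al. (2000)), hypercliques (Easton et al. (2003)) and hyperstars (Hooker and Easton (2007)) all work this way. Hooker and Easton ask how hyperstar inequalities can be found efficiently, and which other subhypergraphs can be used.

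Finding a violated member of such a class is usually NP-hard (see Del Pia et al. (2021) for $(1,k)$-configurations). For cliques there is a way around this. The theta body is a semidefinite relaxation of polynomial size that satisfies all clique inequalities without locating any clique (Grötschel et al. (1988)). No linear program of polynomial size does so for all graphs (Göös (2015)).

Several extensions of the theta body are known, each of polynomial size when some parameter is fixed. The parameter may be the number of ones in a feasible point (Laurent (2003), Karlin et al. (2011)), the number of values taken by a slack (Gouveia et al. (2010)), or the edge size of a hypergraph (Castro-Silva et al. (2023)). For covering problems, inequalities of bounded pitch are captured by Bienstock and Zuckerberg (2004), Mastrolilli (2020) and Fiorini et al. (2021).

This paper gives a theta body with no such parameter. From an explicit list of $N$ conflicts, it builds one semidefinite program of order $O(n^2N^4)$ that implies **every inequality whose minimal covers are in the list**, together with all facets of that inequality's knapsack polytope. Edge sizes, supports and coefficients are arbitrary, and the inequalities need not be known. The bound is polynomial in the length of the list, which may be much larger than $(A,b)$.

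One might hope that it suffices for each minimal cover to *contain* a listed conflict, at least when the inequality has few minimal covers. The second result shows that this is false, by a bound of $2^{n^{\Omega(1)}}$, already for hyperstars with two blades per edge. The known lower bounds for stable set polytopes (Lee et al. (2015), Pelleriti and Pokutta (2026)) do not restrict the inequalities in this way.

Section 2 defines the inequalities that a conflict hypergraph lists. Section 3 constructs the relaxation and derives the algorithms. Section 4 proves the lower bound, and Section 5 gives some open problems.

## 2. CONFLICT HYPERGRAPHS

The vertex set is $V=\{1,\dots,n,\bar1,\dots,\bar n\}$, with $x_{\bar i}=1-x_i$. A vertex $v$ is *active* at a binary point if $x_v=1$. Throughout, $E$ is a list of $N$ nonempty subsets of $V$, called edges. Let $P(E)$ be the set of binary points at which no edge is entirely active. If the edges are conflicts of $P$, then $P\subseteq P(E)$, so inequalities valid for $P(E)$ are valid for $P$. The list may be the hypergraph $H_k$ of all conflicts of size $k$ used by Hooker and Easton, a union of several $H_k$, or any pool of conflicts found by a solver.

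After complementing variables, every linear inequality has the form

$$\sum_{v\in U}a_vx_v\le\beta,\qquad U\subseteq V,\quad a_v>0. \tag{1}$$

A *cover* is a subset of $U$ whose coefficients sum to more than $\beta$. The *knapsack polytope* of (1) is the convex hull of its binary solutions. Call (1) *listed* if all its minimal covers belong to $E$.

A hyperstar has a hub $L$, a disjoint set $B$ of blades, and an integer $1\le r\le |B|$. Its edges are the unions of $L$ with $r$ blades. It need not be an induced subhypergraph. Its inequality is

$$\sum_{v\in B}x_v\le r-1+(|B|-r+1)\sum_{v\in L}(1-x_v). \tag{2}$$

A set is a cover of (2) exactly when it contains $L$ and at least $r$ blades. The minimal covers are thus the edges of the hyperstar, and every hyperstar in $E$ gives a listed inequality. Taking $L=\emptyset$ gives hypercliques, and taking also $r=2$ gives cliques. Listed inequalities need not be this symmetric.

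**Example 2.1:** Let $E$ contain

$$\{1,2\},\quad\{1,\bar3\},\quad\{1,4,5\},\quad\{2,\bar3,4\},\quad\{2,\bar3,5\}.$$

These conflicts may come from five different rows. They are the minimal covers of

$$3x_1+2x_2+2(1-x_3)+x_4+x_5\le4,$$

which is therefore listed. The point $(\frac13,\frac23,\frac13,\frac23,\frac23)$ satisfies all five cover inequalities, but gives the left side the value 5.

Only one property of covers will be needed. Let $F\subseteq E$ be a family of subsets of a ground set $U\subseteq V$. A subset of $U$ is *dependent* if it contains a member of $F$, and *independent* otherwise. Call $F$ *aligned* if $U$ has a linear order in which

> the shortest dependent initial segment of every dependent set is a member of $F$.

When no member of $F$ contains another, this is the notion of an aligned Boolean function (see Crama and Hammer (2011)).

The minimal covers of a listed inequality are aligned. To see this, order $U$ by nonincreasing coefficient, and let $C$ be the shortest initial segment of a cover that is still a cover. Deleting the last vertex of $C$ leaves a noncover. That vertex has the smallest coefficient in $C$, so deleting any other vertex also leaves a noncover. Thus $C$ is minimal.

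## 3. LISTED INEQUALITIES

The relaxation is a moment matrix whose rows are indexed by combinations of four edges. The general idea of choosing high-degree terms from the instance is due to Bienstock and Zuckerberg (2004) and Mastrolilli (2020). The difficulty here is that one small index set must serve every aligned family, although each family has its own unknown order.

Fix any order of $V$, called the *index order*, and let $V_i$ consist of its first $i$ vertices. Let $\mathcal W_0$ be the collection of all sets

$$(C\cap C_0)\ \cup\ (C_1\setminus C)\ \cup\ (C\cap C_2\cap V_i), \tag{3}$$

where $C,C_0,C_1,C_2\in E\cup\{\emptyset\}$ and $0\le i\le 2n$. Note that $\emptyset\in\mathcal W_0$. For $q\ge1$, let $\mathcal W_q$ consist of all unions of $q$ members of $\mathcal W_0$ and at most $q$ further vertices. Then

$$|\mathcal W_q|\le\big((2n+1)^2(N+1)^4\big)^q.$$

Introduce a variable $y_W$ for each union $W$ of two members of $\mathcal W_q$, and impose

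$$
\begin{aligned}
&y_\emptyset=1,\qquad y_W=0\ \text{ if } W\text{ contains an edge},\\
&y_{W\cup\{i\}}+y_{W\cup\{\bar i\}}=y_W\quad\text{for } W\in\mathcal W_q,\ 1\le i\le n,
\end{aligned} \tag{4}
$$

$$M(y):=(y_{W\cup W'})_{W,W'\in\mathcal W_q}\succeq0. \tag{5}$$

Let $R_q(E)$ be the set of vectors $(y_{\{1\}},\dots,y_{\{n\}})$ obtained from solutions. For fixed $q$, the system can be written down in time polynomial in $n$ and $N$.

For a single known knapsack, the number of maximal feasible sets is polynomial in $n$ and the number of minimal covers (Peled and Simeone (1985)). The next lemma gives a related decomposition that can be expressed in terms of $\mathcal W_0$, without reference to the knapsack.

**Lemma 3.1.** *Let $F\subseteq E$ be aligned, with ground set $U$. There is a collection of pairs $(Q,S)$ with $S\subseteq Q\subseteq U$, called leaves, such that:*

*i) every independent set $X$ satisfies $X\cap Q=S$ for exactly one leaf;*

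*ii) $S\cup(U\setminus Q)$ is independent for every leaf;*

*iii) for every leaf, each independent set $T$ with $S\subseteq T\subseteq Q$ belongs to $\mathcal W_0$.*

**Proof.** If $U$ is independent, use the single leaf $(\emptyset,\emptyset)$. Otherwise, let $U_j$ consist of the first $j$ vertices in the aligning order. Initial segments below refer to this order.

Inspect an independent set $X$ in rounds. At the start of a round, the set $I=X\cap U_j$ is known and

$$Y=I\cup(U\setminus U_j)$$

is dependent. The first round has $j=0$. Let $C\in E$ be the shortest dependent initial segment of $Y$. Since $I$ is independent,

$$C=I\cup B,\qquad B=U_t\setminus U_j\quad\text{for some }t>j.$$

Inspect the vertices of $B$ one at a time **in the index order**. Let $Z$ be the set of vertices of $B$ found so far to be absent from $X$. Stop as soon as $Y\setminus Z$ is independent. If $B$ is exhausted without stopping, begin a new round with $t$ in place of $j$. The set $Y$ of that round is the present $Y\setminus Z$.

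The procedure stops, because $Y\setminus Z=X$ once all of $U$ has been inspected. It then outputs the leaf $(Q,X\cap Q)$, where $Q$ is the set of all inspected vertices. Any independent set agreeing with $X$ on $Q$ gives the same run, which proves i). The stopping rule gives ii).

The following fact holds in each round.

**Claim.** If $Z'\subseteq B$ and $Y\setminus Z'$ is dependent, then the shortest dependent initial segment $C'\in E$ of $Y\setminus Z'$ satisfies $C\cap C'=C\setminus Z'$.

Indeed, $C\setminus Z'$ is an initial segment of $Y\setminus Z'$. Every shorter initial segment lies in $C$ and omits the last vertex of $C$, so it is independent. Hence $C\setminus Z'\subseteq C'\subseteq Y\setminus Z'$, which proves the claim.

Now fix a leaf $(Q,S)$, and let $j,t,I,Y,C,B,Z$ refer to its final round. Let $T$ be independent with $S\subseteq T\subseteq Q$. The three parts of (3) are found in turn.

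First, $I=C\cap C_0$ for some $C_0\in E\cup\{\emptyset\}$. In the first round take $C_0=\emptyset$. Otherwise let $C_0$ be the edge of the preceding round, and apply the claim to that round.

Second, put $T_1=T\cap U_j$. This set is independent and contains $I$, so $T_1\cup B$ is dependent. The shortest dependent initial segment $C_1\in E$ of $T_1\cup B$ contains $T_1$. Therefore $C_1\setminus C=T_1\setminus I$.

Third, let $w$ be the last inspected vertex, and let $i$ be its position in the index order. Then $w\in Z$ and $Q=U_j\cup(B\cap V_i)$. Put

$$Z'=(B\cap V_{i-1})\setminus T\ \subseteq\ Z\setminus\{w\}.$$

The procedure had not stopped before inspecting $w$, so $Y\setminus Z'$ is dependent. The claim gives $C_2\in E$ with $C\cap C_2=C\setminus Z'$. Let $i'=i$ if $w\in T$, and $i'=i-1$ otherwise. Then

$$C\cap C_2\cap V_{i'}=(I\cap V_{i'})\cup(T\cap B).$$

The union of the three parts is $T$, which proves iii). ∎

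The main theorem also allows several families at once. Their *incidence graph* has a node for each family and each variable. It joins a family to $x_i$ when the family's ground set contains $i$ or $\bar i$.

**Theorem 3.2.** *Let $F_1,\dots,F_u\subseteq E$ be aligned. Suppose their incidence graph has a tree decomposition with at most $q$ families and at most $q$ variables in each bag. Then*

$$\operatorname{conv}P(E)\ \subseteq\ R_q(E)\ \subseteq\ \operatorname{conv}P(F_1\cup\dots\cup F_u).$$

*In particular, $R_1(E)$ lies in the knapsack polytope of every listed inequality, and its matrix has order at most $(2n+1)^2(N+1)^4$. Likewise, $R_q(E)$ lies in the convex hull of the binary solutions of any $q$ listed inequalities.*

**Proof.** For $x\in P(E)$, the values $y_W=\prod_{v\in W}x_v$ satisfy (4) and (5). This gives the first inclusion.

For the second, let $y$ satisfy (4) and (5). Consider real functions on the collection of all $X\subseteq V$ that contain no edge of $E$. Let $\xi^W$ be the indicator of $W\subseteq X$, and write $\xi_v=\xi^{\{v\}}$. The function $\xi^W$ is zero if $W$ contains an edge, and the remaining $\xi^W$ are linearly independent. Hence $\lambda(\xi^W)=y_W$ defines a linear functional on the span of those $\xi^W$ for which $y_W$ exists.

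Let $\mathcal S=\operatorname{span}\{\xi^W:W\in\mathcal W_q\}$. If $p\in\mathcal S$ takes only the values 0 and 1, then (5) gives

$$\lambda(p)=\lambda(p^2)\ge0. \tag{6}$$

Give each node of the incidence graph a set of states. A variable $x_i$ has states 1 and 0, with indicators $\xi_i$ and $1-\xi_i$. The states of a family are its leaves. The leaf $(Q,S)$ has the indicator of the event $X\cap Q=S$, which is

$$\pi_{Q,S}=\sum_{S\subseteq T\subseteq Q}(-1)^{|T\setminus S|}\,\xi^T.$$

Terms with dependent $T$ vanish. By Lemma 3.1 iii), all other terms have $T\in\mathcal W_0$. By Lemma 3.1 i), the indicators of the leaves of one family sum to 1.

Choose a state for each node in a bag, and multiply the indicators. The product lies in $\mathcal S$ and takes only the values 0 and 1. By (6), applying $\lambda$ to these products gives a probability distribution on the joint states of the bag. Summing over the states of a node removes its factor, so the distributions of two bags agree on their intersection.

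Distributions that agree along a tree decomposition extend to a joint distribution: sample the root bag, and then sample each child conditionally on its intersection with its parent. (This is the usual junction tree argument, as in Wainwright and Jordan (2004).) The variable states now form a random binary point $x$ with $\mathbb Ex_i=y_{\{i\}}$.

Consider a family with ground set $U$, one of its leaves $(Q,S)$, and a vertex $v\in Q\setminus S$. Some bag contains both the family and the variable of $v$. The probability that the family has this state and $v$ is active equals

$$\lambda(\pi_{Q,S}\,\xi_v)=\lambda(0)=0.$$

For $v=\bar i$ this uses $\lambda(\pi_{Q,S}(1-\xi_i))=\lambda(\pi_{Q,S}\,\xi_{\bar i})$, which follows from (4).

Thus, with probability one, the active vertices of $U$ lie in $S\cup(U\setminus Q)$, where $(Q,S)$ is the sampled leaf. This set is independent by Lemma 3.1 ii). Hence $x\in P(F_1\cup\dots\cup F_u)$ with probability one, and its mean lies in the convex hull.

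For any $q$ listed inequalities, use $n$ bags, each containing their $q$ families of minimal covers and one variable. ∎

Semidefinite programs are normally solved only approximately. The separation guarantee here can still be made exact, because the proof used only inequalities (6) with small integer coefficients.

**Theorem 3.3.** *There is an algorithm that takes $E$ and a rational point $x^*\in[0,1]^n$, runs in time polynomial in their encoding lengths, and does one of the following:*

*i) it returns an inequality that is valid for $P(E)$ and violated by $x^*$;*

*ii) it correctly reports that $x^*$ lies in the knapsack polytope of every listed inequality.*

**Proof.** Take $q=1$ and $\sigma=|\mathcal W_1|$. If the equations (4) are inconsistent, then $P(E)=\emptyset$ and the algorithm returns $0\le-1$.

Otherwise, consider the pairs $(G,\ell)$ of a symmetric matrix and an affine function such that

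$$\langle G,M(y)\rangle=\ell(y_{\{1\}},\dots,y_{\{n\}})\quad\text{for all solutions }y\text{ of (4)}.$$

They form a rational subspace $\mathcal L$, and Gaussian elimination finds a basis. A point of $P(E)$ gives a positive semidefinite $M(y)$ of trace at most $\sigma$. Therefore any pair in $\mathcal L$ with

$$G+\mathrm{Id}\succeq0,\qquad \ell(x^*)\le-\sigma-1 \tag{7}$$

yields the valid inequality $\ell(x)\ge-\sigma$, which $x^*$ violates.

Suppose $x^*$ is outside the knapsack polytope of a listed inequality. The proof of Theorem 3.2 shows that the following linear system is infeasible: the equations (4), the equations $y_{\{i\}}=x_i^*$, and the inequalities $p^TM(y)p\ge0$. Here $p$ ranges over the coefficient vectors of the functions $\pi_{Q,S}\,\xi_i$ and $\pi_{Q,S}(1-\xi_i)$. These vectors have integer entries of absolute value at most 3.

A basic Farkas certificate has polynomial encoding length. It gives a nonnegative combination $G$ of the matrices $pp^T$, and an affine function $\ell$, with $(G,\ell)\in\mathcal L$ and $\ell(x^*)=-\sigma-2$. The norm of this pair is at most a number $\rho$ whose logarithm is a fixed polynomial in the input length.

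It follows that the solutions of (7) in $\mathcal L$ with norm at most $\rho+1$ contain a ball of $\mathcal L$ of radius $1/(n+1)$. This convex set has an exact polynomial-time separation routine, since positive semidefiniteness can be tested by elimination. In polynomial time, the ellipsoid method either finds a point of the set or shows that it contains no such ball (Grötschel et al. (1988), Chapter 3). The two outcomes give i) and ii). ∎

Thus a point violating any hyperstar inequality of $E$ can be cut off in time polynomial in the list, whatever the sizes of the hub and the edges. The cut itself need not be a hyperstar inequality.

**Corollary 3.4.** *Let $P\subseteq\{0,1\}^n$ be nonempty. Suppose $E$ is a list of conflicts of $P$ that contains the minimal covers of every inequality in some linear description of $\operatorname{conv}P$. Then $R_1(E)=\operatorname{conv}P$. Given only $E$ and a rational objective, an optimal point of $P$ can be found in time polynomial in their encoding lengths.*

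**Proof.** The hypotheses give $P=P(E)$, and Theorem 3.2 gives $R_1(E)=\operatorname{conv}P$. Together with a check of the bounds $0\le x\le1$, Theorem 3.3 is now an exact separation algorithm for $\operatorname{conv}P$. The equivalence of separation and optimization (Grötschel et al. (1988), Theorem 6.4.9) completes the proof. ∎

The description may have exponentially many inequalities with large coefficients. Only the number of *distinct* minimal covers matters. For a perfect graph these covers are the edges, so the corollary contains the polynomial solvability of the weighted stable set problem in perfect graphs.

## 4. IMPLIED HYPERSTARS

Call a hyperstar *implied* by $E$ if each of its edges contains an edge of $E$. Its edges are still conflicts of $P(E)$, so its inequality is valid. This section treats $r=2$, where (2) reads

$$\sum_{v\in B}x_v\le1+(|B|-1)\sum_{v\in L}(1-x_v). \tag{8}$$

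Such an inequality has only $\binom{|B|}{2}$ minimal covers.

A *semidefinite formulation of order $d$* is an affine image of an affine slice of the cone of $d\times d$ positive semidefinite matrices. The following factorization theorem will be used (Gouveia et al. (2013), in the form given by Braun et al. (2018)). Suppose such a formulation contains finitely many points $x(z)$ and satisfies finitely many inequalities indexed by $a$. Then there are positive semidefinite matrices $\Phi(a)$ and $\Psi(z)$ of order $d+1$ such that the slack of inequality $a$ at $x(z)$ is $\langle\Phi(a),\Psi(z)\rangle$.

The slack function is built from the polynomial design of Nisan and Wigderson (1994). Given a large integer $D$, put $s=6D^2$ and choose a prime $p$ with $s^{10}\le p\le2s^{10}$. The *points* are the elements of $\{1,\dots,s\}\times\mathbb F_p$. The *curves* are the graphs over $\{1,\dots,s\}$ of the $p^4$ polynomials of degree at most 3. Each curve has $s$ points, and two curves share at most three.

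For a set $X$ of curves and a set $Y$ of points, let $\nu(X,Y)$ count the pairs of distinct curves in $X$ that have no common point in $Y$. Define

$$f(X,Y)=1-|X|+(p^4-1)\big(|Y|+\nu(X,Y)\big).$$

This is a function of $m=p^4+sp$ binary variables. If $|X|\ge2$, then $|Y|+\nu(X,Y)\ge1$. Hence $0\le f\le m^3$. Also $f(\emptyset,\emptyset)=1$, and $f(\{i\},\emptyset)=0$ for each curve $i$.

**Lemma 4.1.** *For large $D$, no real polynomial $g$ of degree at most $D$ satisfies both $g(\emptyset,\emptyset)\ge0.4$ and $|g|\le2\sqrt f+0.2$ on $\{0,1\}^m$.*

**Proof.** Markov's inequality for polynomials is used twice. It states that a polynomial of degree at most $D$, bounded in absolute value by $\mu$ on an interval of length $l$, has derivative at most $2D^2\mu/l$ in absolute value there.

Suppose $g$ exists, and put $\Delta_i(Y)=g(\{i\},Y)-g(\emptyset,Y)$. Then $\Delta_i(\emptyset)\le-0.2$ for every curve $i$.

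Fix $Y$, a point $h\in Y$, and a set $X$ of curves through $h$. Every $X'\subseteq X$ has $\nu(X',Y)=0$, so $f(X',Y)\le sp^5$ and $|g(X',Y)|\le3\sqrt{sp^5}$. Form $X'$ by keeping each curve of $X$ independently with probability $\theta$. The expectation of $g(X',Y)$ is a polynomial of degree at most $D$ in $\theta\in[0,1]$. Its derivative at zero is $\sum_{i\in X}\Delta_i(Y)$, so

$$\Big|\sum_{i\in X}\Delta_i(Y)\Big|\le6D^2\sqrt{sp^5}=s^{3/2}p^{5/2}.$$

Apply this separately to the curves through $h$ with positive and with negative $\Delta_i(Y)$. Summing over the at most $sp$ points $h\in Y$ gives

$$\sum_{i:\ i\cap Y\ne\emptyset}|\Delta_i(Y)|\le2s^{5/2}p^{7/2}. \tag{9}$$

For $0\le j\le s$, let $Y_j$ contain each point independently with probability $j/s$. By (9) and averaging over the $p^4$ curves, some curve $i$ satisfies

$$\sum_{j=1}^s\mathbb E\big[\,|\Delta_i(Y_j)|\cdot\mathbf 1\{i\cap Y_j\neq\emptyset\}\big]\le2s^{7/2}p^{-1/2}.$$

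Put $\psi(j)=\mathbb E[\Delta_i(Y_j)\mid |i\cap Y_j|=j]$. The conditioning event has probability at least $1/(s+1)$, since $j$ is a mode of the binomial distribution. Thus, for large $D$,

$$|\psi(j)|\le4s^{9/2}p^{-1/2}\le4s^{-1/2}\le0.1\qquad(1\le j\le s).$$

On the other hand, $\psi(0)=\Delta_i(\emptyset)\le-0.2$.

A monomial with $\alpha$ points on curve $i$ and $\beta$ points off it has conditional expectation $\binom j\alpha\binom s\alpha^{-1}(j/s)^\beta$. So $\psi$ is a polynomial in $j$ of degree at most $D$.

The last step is that of Nisan and Szegedy (1994). Let $\kappa$ be the maximum of $|\psi'|$ on $[0,s]$. Comparing $\psi(0)$ with $\psi(1)$ gives $\kappa\ge|\psi(0)|/2>0$. At the integers of $[0,s]$ one has $|\psi|\le|\psi(0)|\le2\kappa$, so $|\psi|\le5\kappa/2$ on the whole interval. Markov's inequality gives $\kappa\le5D^2\kappa/s=5\kappa/6$, a contradiction. ∎

The next lemma extracts such a polynomial from a small factorization. Lee et al. (2015) introduced the use of pattern matrices and entropy for semidefinite lower bounds, and Kothari and Lin (2026) use noise. Step 3 adapts the pattern matrix estimate of Sherstov (2011). The conclusion must hold at every point of the cube, since Lemma 4.1 uses points that are exponentially unlikely under the sampling distribution below.

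For $z\in\{0,1\}^{m\times K}$ and $a\in\{1,\dots,K\}^m$, write $z_a=(z_{1,a_1},\dots,z_{m,a_m})$. Matrix norms are Frobenius norms.

**Lemma 4.2.** *Let $\Gamma$ and $D\le m$ be positive integers, and let $f:\{0,1\}^m\to[0,\Gamma]$ be any function with $f(0)=1$. Put $K=3\cdot10^6m^5\Gamma^2$. Suppose that*

$$f(z_a)=\langle\Phi(a),\Psi(z)\rangle\quad\text{for all }a,z,$$

*with positive semidefinite factors of order $d\le2^D/(100\Gamma)$. Then some polynomial $g$ of degree at most $D$ satisfies $g(0)\ge0.4$ and $|g|\le2\sqrt f+0.2$ on $\{0,1\}^m$.*

**Proof.** Let $a$ be uniformly distributed. Restrict to the range of $\mathbb E\Phi(a)$, and apply inverse congruences to the two factors so that $\mathbb E\Phi(a)=\mathrm{Id}$. Then $\operatorname{tr}\Psi(z)=\mathbb E_af(z_a)\le\Gamma$.

Call $a$ *good* if $\operatorname{tr}\Phi(a)\le2d$. At least half of all $a$ are good. Replace $\Phi(a)$ by zero for the others. Now $\mathbb E\Phi(a)\preceq\mathrm{Id}$ and $\|\Phi(a)\|\le2d$, and the factorization still holds for good $a$.

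**Step 1. Smoothing.** Put $t_0=200\Gamma m$ and $\varepsilon=1/(100t_0m\Gamma)$. Let the entries of $z$ be independent, each equal to 1 with probability $1/(2m)$. Obtain $z'$ by resampling each entry independently with probability $\varepsilon$. The pair $(z,z')$ is exchangeable, and it is chosen independently of $a$. Define

$$\Psi_0=\Psi,\qquad\Psi_{t+1}(z')=\mathbb E[\Psi_t(z)\mid z'].$$

These matrices are positive semidefinite, with trace at most $\Gamma$. During $t$ steps, the probability that any of $m$ given entries is resampled is at most $t\varepsilon m$. Hence, for good $a$, all $z$, and $t\le t_0$,

$$|\langle\Phi(a),\Psi_t(z)\rangle-f(z_a)|\le0.01. \tag{10}$$

Let $\eta_t=\mathbb E\operatorname{tr}(\Psi_t\ln\Psi_t)$. This number lies between $-1-\Gamma\ln d$ and $\Gamma\ln\Gamma$. That interval has length $1+\Gamma\ln(d\Gamma)\le2\Gamma m$. Therefore $\eta_t-\eta_{t+1}\le0.01$ for some $t<t_0$. Fix this $t$, and write

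$$G=\Psi_t(z),\qquad G'=\Psi_{t+1}(z').$$

The range of $G$ lies in that of $G'$. Apply the scalar inequality $u\ln(u/v)-u+v\ge(\sqrt u-\sqrt v)^2$ to each pair of eigenvalues of $G$ and $G'$, weighted by the squared inner product of their eigenvectors. This gives

$$\|\sqrt G-\sqrt{G'}\|^2\le\operatorname{tr}(G\ln G-G\ln G'-G+G').$$

Since $\mathbb E[G\mid z']=G'$, taking expectations yields

$$\mathbb E\|\sqrt G-\sqrt{G'}\|^2\le\eta_t-\eta_{t+1}\le0.01. \tag{11}$$

**Step 2. A correlation.** Put $T=\sqrt{\Phi(a)}\sqrt G$ and $T'=\sqrt{\Phi(a)}\sqrt{G'}$. For $w,w'\in\{0,1\}^m$ define

$$\varphi(w,w')=\mathbb E[\langle T,T'\rangle\mid z_a=w,\ z'_a=w'].$$

By (10) and the Cauchy–Schwarz inequality,

$$|\varphi(w,0)|\le\sqrt{1.01(f(w)+0.01)}\le2\sqrt{f(w)}+0.11. \tag{12}$$

Independence, $\mathbb E\Phi(a)\preceq\mathrm{Id}$ and (11) give $\mathbb E\|T-T'\|^2\le0.01$. The event $z_a=z'_a=0$ is independent of $a$ and has probability at least $1/4$. On this event, (10) gives $\|T\|^2,\|T'\|^2\ge0.99$ for good $a$. Since $2\langle T,T'\rangle=\|T\|^2+\|T'\|^2-\|T-T'\|^2$,

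$$\varphi(0,0)\ge\tfrac12(0.99)-\tfrac12(0.04)=0.475. \tag{13}$$

**Step 3. Truncation.** Regard $\zeta=(z,z')$ as an array of independent entries in $\{0,1\}^2$. Each of the four values has probability at least $\varepsilon/(4m)$. Choose an orthonormal basis of the functions of one entry that includes the constant 1. Its members are bounded in absolute value by $\sqrt{4m/\varepsilon}$. Expand $\varphi$ in the corresponding product basis.

Let $\chi$ be a product whose nonconstant factors are indexed by $J\subseteq\{1,\dots,m\}$. The matrix $\Omega=\sqrt G\sqrt{G'}$ depends only on $\zeta$. It satisfies $\|\Omega\|\le\Gamma$ and $\langle T,T'\rangle=\langle\Phi(a),\Omega\rangle$. The coefficient of $\chi$ in $\varphi$ is therefore

$$K^{-|J|}\sum_{\alpha\in\{1,\dots,K\}^J}\big\langle\,\mathbb E[\Phi(a)\mid a_J=\alpha],\ \mathbb E[\Omega\,\chi(\zeta_\alpha)]\,\big\rangle.$$

The functions $\zeta\mapsto\chi(\zeta_\alpha)$ are orthonormal as $\alpha$ varies. By the Cauchy–Schwarz and Bessel inequalities, the coefficient has absolute value at most $2d\Gamma K^{-|J|/2}$.

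There are at most $(3m)^j$ products with $|J|=j$, and $K\ge144m^3/\varepsilon$. So, at every argument, the terms with $|J|>D$ contribute at most

$$2d\Gamma\sum_{j>D}\Big(3m\sqrt{4m/(\varepsilon K)}\Big)^j\le2d\Gamma\,2^{-D}\le0.02$$

in absolute value. Delete these terms and set $w'=0$. The result is a polynomial $g(w)$ of degree at most $D$ that is within $0.02$ of $\varphi(w,0)$. Inequalities (12) and (13) complete the proof. ∎

**Theorem 4.3.** *There is a constant $c>0$ such that, for arbitrarily large $n$, some conflict hypergraph $E$ on $n$ variables has the following properties. It has fewer than $n$ edges, each consisting of at most six unbarred vertices. Every semidefinite formulation that contains $P(E)$, and satisfies (8) for all implied hyperstars with two blades per edge, has order at least $2^{n^c}$.*

**Proof.** Take $D$, $m$ and $f$ as in Lemma 4.1. Let $\Gamma=m^3$, and take $K$ from Lemma 4.2. Call the numbers $1,\dots,K$ *addresses*.

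Create a variable $(i,\alpha)$ for each curve $i$ and address $\alpha$, and a variable $(h,\alpha)$ for each point $h$ and address $\alpha$. Next, consider each pair of distinct curves, together with each assignment of addresses to the two curves and their common points. For every such choice, create a new *guard* variable and one edge. The edge consists of the guard, the two addressed curve variables, and the at most three addressed point variables. There are fewer edges than variables, and

$$n\le mK+m^2K^5=D^{O(1)}.$$

For $z\in\{0,1\}^{m\times K}$, define $x(z)$ as follows. Give $(i,\alpha)$ the value $z_{i,\alpha}$, and give $(h,\alpha)$ the value $1-z_{h,\alpha}$. Set a guard to 0 exactly when all other vertices of its edge are active. Then $x(z)\in P(E)$.

For $a\in\{1,\dots,K\}^m$, form a hyperstar whose blades are the $p^4$ variables $(i,a_i)$. Its hub consists of all variables $(h,a_h)$ and all guards whose addresses agree with $a$. The hub together with any two blades contains an edge, so the hyperstar is implied.

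Write $z_a=(X,Y)$. At $x(z)$ this hyperstar has $|X|$ active blades, $|Y|$ inactive point variables, and $\nu(X,Y)$ inactive guards. The slack of (8) is therefore $f(z_a)$.

A formulation of order $d$ gives a factorization of these slacks of order $d+1$. Lemmas 4.1 and 4.2 force $d+1>2^D/(100m^3)$ for large $D$. Since $m$ and $n$ are bounded by fixed powers of $D$, the result follows. ∎

## 5. CONCLUSION AND FUTURE RESEARCH

When a conflict hypergraph is given explicitly, the inequalities it lists can be enforced without being identified. One semidefinite program of polynomial size implies all of them, including every hyperstar inequality, and gives a polynomial-time cutting plane routine. When the edges of a hyperstar need only contain listed conflicts, no semidefinite formulation of polynomial size does the same in general, even with two blades per edge.

Several questions remain. The order $O(n^2N^4)$ is too large for direct use, and no computational study is reported here. A smaller index family, or a rule for generating its members as needed, would be valuable. Theorem 4.3 concerns formulations, so it leaves open whether some other polynomial-time method can cut off all points that violate an implied hyperstar with two blades per edge. Finally, the minimal covers of a matroid rank inequality need not be circuits. It would be interesting to know whether a relaxation of size polynomial in $n$ and $N$ implies the rank inequalities of every matroid whose circuits are listed.

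## REFERENCES

1. Atamtürk, A., Nemhauser, G.L., and Savelsbergh, M.W.P. (2000). Conflict graphs in solving integer programming problems. *European Journal of Operational Research*, 121: 40-55.
2. Balas, E. and Jeroslow, R. (1972). Canonical cuts on the unit hypercube. *SIAM Journal on Applied Mathematics*, 23: 61-69.
3. Bienstock, D. and Zuckerberg, M. (2004). Subset algebra lift operators for 0-1 integer programming. *SIAM Journal on Optimization*, 15: 63-95.
4. Braun, G., Pokutta, S., and Roy, A. (2018). Strong reductions for extended formulations. *Mathematical Programming*, 172: 591-620. See Theorem 2.20 of arXiv:1512.04932.
5. Castro-Silva, D., de Oliveira Filho, F.M., Slot, L., and Vallentin, F. (2023). A recursive theta body for hypergraphs. *Combinatorica*, 43: 909-938.
6. Crama, Y. and Hammer, P.L. (2011). *Boolean Functions: Theory, Algorithms, and Applications*, Cambridge University Press.
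7. Del Pia, A., Linderoth, J., and Zhu, H. (2021). On the complexity of separating cutting planes for the knapsack polytope. arXiv:2111.06556.
8. Easton, T., Hooker, K., and Lee, E. (2003). Facets of the independent set polytope. *Mathematical Programming*, 98: 177-199.
9. Fiorini, S., Huynh, T., and Weltge, S. (2021). Strengthening convex relaxations of 0/1-sets using Boolean formulas. *Mathematical Programming*, 190: 467-482.
10. Göös, M. (2015). Lower bounds for clique vs. independent set. *Proceedings of FOCS 2015*, pp. 1066-1076.
11. Gouveia, J., Parrilo, P.A., and Thomas, R.R. (2010). Theta bodies for polynomial ideals. *SIAM Journal on Optimization*, 20: 2097-2118.
12. Gouveia, J., Parrilo, P.A., and Thomas, R.R. (2013). Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38: 248-264.
13. Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin.
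14. Hooker, K. and Easton, T. (2007). Using hyperstars to create facial-defining inequalities of general binary integer programs. *International Journal of Operations Research*, 4(3): 138-145.
15. Karlin, A.R., Mathieu, C., and Nguyen, C.T. (2011). Integrality gaps of linear and semi-definite programming relaxations for knapsack. *Proceedings of IPCO 2011*, pp. 301-314.
16. Kothari, P.K. and Lin, A.D. (2026). Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.
17. Laurent, M. (2003). A comparison of the Sherali-Adams, Lovász-Schrijver, and Lasserre relaxations for 0-1 programming. *Mathematics of Operations Research*, 28: 470-496.
18. Lee, J.R., Raghavendra, P., and Steurer, D. (2015). Lower bounds on the size of semidefinite programming relaxations. *Proceedings of STOC 2015*, pp. 567-576.
19. Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4: 301-313.
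20. Nisan, N. and Wigderson, A. (1994). Hardness vs randomness. *Journal of Computer and System Sciences*, 49: 149-167.
21. Padberg, M. (1973). On the facial structure of set packing polyhedra. *Mathematical Programming*, 5: 199-215.
22. Peled, U.N. and Simeone, B. (1985). Polynomial-time algorithms for regular set-covering and threshold synthesis. *Discrete Applied Mathematics*, 12: 57-69.
23. Pelleriti, N. and Pokutta, S. (2026). Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.
24. Sherstov, A.A. (2011). The pattern matrix method. *SIAM Journal on Computing*, 40: 1969-2000.
25. Wainwright, M.J. and Jordan, M.I. (2004). Treewidth-based conditions for exactness of the Sherali-Adams and Lasserre relaxations. Technical Report 671, Department of Statistics, University of California, Berkeley.
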